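\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}
\title{A sharp threshold for boundary stabilization of the coplanar kinetic model at non-uniform steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how far dissipative boundary stabilization of the coplanar (Broadwell) model in the unit square extends from uniform to non-uniform steady states. The answer involves a dimensionless strain number of the steady state. For any fixed linear boundary feedback of $L^2$-gain less than one, and for steady states near the uniform state at rest, the critical strain number tends to $\pi^2$ as the collision rate tends to infinity. Below the threshold, the linearized system is exponentially stable. Above it, there are explicit steady states with arbitrarily many unstable modes. If the inflow is held fixed, these states are also nonlinearly unstable. For every large collision rate, we further construct two positive steady states with the same inflow data.
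\end{abstract}

\section{Introduction}
Discrete-velocity models replace the Boltzmann equation by a semi-linear hyperbolic system for finitely many densities \cite{Gat,PI}. Yang and Yong \cite{YY} proved that such a model without static particles, linearized at a uniform steady state, is exponentially stabilized by boundary conditions that dissipate a weighted energy. The collision rate is arbitrary, and it suffices to hold the inflow at its steady value. They gave explicit control laws for the coplanar model in a square, and they named non-uniform steady states and the nonlinear system as the next problems. We show that their theorem fails at non-uniform steady states, already for this example, and we locate the point at which it fails.

In one dimension, the existence of a basic quadratic Lyapunov function for a non-uniform $2\times2$ system is decided by a Riccati equation \cite{BC11}. General source terms can defeat output feedback \cite{BC16}, whereas physical structure allows non-uniform steady states of the Saint-Venant equations to be stabilized \cite{BC17,HS}. In several dimensions, sufficient conditions of Lyapunov type were given in \cite{HT,YY24}, and the discretization of \cite{YY} was studied in \cite{YYnum}. Recently, Yang \cite{Y26} obtained local nonlinear stabilization for non-characteristic boundaries, assuming strict Lyapunov inequalities for the linearized system. These multi-dimensional results do not decide whether a given non-uniform kinetic steady state is stable.

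The steady states themselves have a longer history. Cercignani, Illner and Shinbrot \cite{CIS} proved existence in a rectangle for continuous inflow data, and Arkeryd and Nouri \cite{AN} treated data of finite mass and entropy. Exact solutions and their incompressible features were studied by Bobylev \cite{Bob} and Ilyin \cite{Ily}. Distinct exact solutions with a common macroscopic density have also been reported by d'Almeida and co-workers. We know of no earlier proof of instability for this inflow problem, and of no example of two positive solutions with the same inflow.

Our results are stated in terms of the collision rate $\sigma$ and a strain number $\cS(F)$, which vanishes when the steady state $F$ is uniform. A control law with dissipation margin $\beta$ stabilizes the linearization whenever $\cS(F)<(\pi\beta/(\beta+2))^2$. The limiting constant $\pi^2$ cannot be improved. For each larger value and all large $\sigma$, there is an explicit steady state at distance $O(1/\sigma)$ from the uniform state $\mathbf 1=(1,1,1,1)$ that is unstable under \emph{every} law of sufficiently large margin. This covers all laws of gain at most $1-C/\sigma$, local or not. The proof reduces the eigenvalue problem to a scalar equation whose incompressible limit holds in operator norm and separates in the two space variables.

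Section II introduces the model, the margin and the steady states. Section III proves the two linear results. Section IV treats the nonlinear model with fixed inflow, for which we prove instability and non-uniqueness of steady states. Well-posedness is recalled in the Appendix.

\section{Preliminaries}
Let $\Omega=(0,1)^2$, $u_1=-u_2=(1,0)$, $u_3=-u_4=(0,1)$ and $(e_1,e_2,e_3,e_4)=(1,1,-1,-1)$. We write $i'$ for the index with $u_{i'}=-u_i$. The coplanar model with unit speed is
\begin{equation}\label{model}
\partial_t\tilde f_i+u_i\cdot\nabla\tilde f_i=e_i\sigma Q(\tilde f),\qquad Q(\tilde f)=\tilde f_3\tilde f_4-\tilde f_1\tilde f_2,\qquad i=1,\dots,4 .
\end{equation}
A \emph{steady state} is a time-independent solution $F\in C^1(\bar\Omega)^4$ with positive components. We set
\[
\kappa=\sigma^2Q(F),\qquad \kappa_{\rm p}=\max\{0,\max\kappa\},\qquad \kappa_{\rm n}=\max\{0,-\min\kappa\},\qquad \cS(F)=\kappa_{\rm p}+\kappa_{\rm n}.
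\]
We call $\cS(F)$ the \emph{strain number}, because $2\kappa/\sigma=\partial_x(F_1-F_2)=-\partial_y(F_3-F_4)$ is the rate of strain of the momentum field. The steady equations give
\begin{equation}\label{grad}
\sigma\,u_i\cdot\nabla F_{i'}=-e_i\kappa .
\end{equation}
Only the product $\sigma F$ matters below, so a large $\sigma$ can also be read as a large density at a fixed collision rate.

Put $(\tau_1,\tau_2,\tau_3,\tau_4)=(x,1-x,y,1-y)$. The $i$-th species enters through the edge $\Gamma_i^-=\{\tau_i=0\}$ and leaves through $\Gamma_i^+=\{\tau_i=1\}$. The traces $f^\pm=(f_i|_{\Gamma_i^\pm})_i$ are elements of $H=L^2(0,1)^4$. A \emph{control law} for the deviation $f=\tilde f-F$ is a relation $f^-=Kf^+$, where $K$ is a bounded real operator on $H$. Its gain is $\|K\|$.

We use the unknowns $h_i=e_if_i$ and denote the conjugated law, which has the same gain, by $K$ again. The linearized closed loop is then
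\begin{equation}\label{lin}
\partial_th_i+u_i\cdot\nabla h_i=q,\qquad q=-\sigma\sum_jF_{j'}h_j,\qquad h^-=Kh^+ .
\end{equation}
Norms without a subscript are $L^2$-norms, and $|h|_\partial^2=\|h^+\|^2+\|h^-\|^2$. We say that $K$ has \emph{margin} $\beta>0$ at $F$ if, for all $h^+\in H$ and $h^-=Kh^+$,
\begin{equation}\label{margin}
\mathcal B(h):=\sigma\sum_i\Big(\int_{\Gamma_i^+}F_{i'}|h_i|^2-\int_{\Gamma_i^-}F_{i'}|h_i|^2\Big)\ge\beta|h|_\partial^2 .
\end{equation}
At a uniform steady state, $\mathcal B$ is a positive multiple of the boundary term $\mathcal{BC}_1$ in the design rule of \cite{YY}. For $K=0$, the minimum of the inflow data times $\sigma$ is a margin, since $\Gamma_i^+=\Gamma_{i'}^-$. If $\|K\|\le1$ and $|F_i-1|\le d$ for all $i$, then
\begin{equation}\label{gain}
\mathcal B(h)\ge\sigma\Big(\frac{1-\|K\|^2}{1+\|K\|^2}-d\Big)|h|_\partial^2\ge\sigma(1-\|K\|-d)|h|_\partial^2 .
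\end{equation}

Next we reduce the eigenvalue problem to a scalar equation. Let $\|K\|\le1$, $\re s>0$ and $q\in L^2(\Omega)$. The solutions of $sh_i+u_i\cdot\nabla h_i=q$ are
\begin{equation}\label{rep}
h_i=e^{-s\tau_i}h_i^-+T_i(s)q,\qquad (T_i(s)q)(x,y)=\int_0^{\tau_i}e^{-s\tau}q\big((x,y)-\tau u_i\big)\,d\tau .
\end{equation}
Since $I-e^{-s}K$ is invertible, exactly one of them satisfies $h^-=Kh^+$. With this $h$, define
\[
M(s)q=q+\sigma\sum_iF_{i'}h_i .
\]
The bounded operator $M(s)$ is holomorphic in $s$, and $s$ is an eigenvalue of (\ref{lin}) if and only if $M(s)$ has a non-trivial kernel. For $K=0$, the same formulas make sense at $s=0$.

Our examples are stagnation-point flows with a drift. They are elementary solutions of the kind studied in \cite{Bob,Ily}, and we claim no novelty for the formulas.

\begin{lemma}\label{Lss}
Let $k>0$, $a,b\in\mathbb R$, $\eps=1/\sigma$, $U(x)=a+k(x-\frac12)$ and $V(y)=b-k(y-\frac12)$. For large $\sigma$,
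\begin{equation}\label{ss}
F_{1,2}=\sqrt{1-\eps^2V^2}\pm\eps U,\qquad F_{3,4}=\sqrt{1+\eps^2(k-U^2)}\pm\eps V
\end{equation}
is a steady state with $\kappa\equiv k$ and $\|F-\mathbf 1\|_{C^1}=O(\eps)$.
\end{lemma}
\begin{proof}
We have $F_1F_2=1-\eps^2(U^2+V^2)$ and $F_3F_4=F_1F_2+\eps^2k$. Hence $e_i\sigma Q(F)=e_i\eps k=u_i\cdot\nabla F_i$. The remaining claims are clear.
\end{proof}

\section{Main results}
The first theorem extends the stabilization of the coplanar model in \cite{YY} to non-uniform steady states. The second shows that its constant is optimal as $\beta\to\infty$.

\begin{theorem}\label{T1}
Let $F$ be a steady state and let $K$ have margin $\beta$ at $F$. If
\[
\cS(F)<\Big(\frac{\pi\beta}{\beta+2}\Big)^2,
\]
then there are $C,c>0$ such that all $L^2$-solutions of (\ref{lin}) satisfy $\|h(t)\|\le Ce^{-ct}\|h(0)\|$.
\end{theorem}

\begin{theorem}\label{T2}
Let $k>\pi^2$, $0<\gamma<(k-\pi^2)/2$ and $N\in\mathbb N$. There are $a,\beta_0,\sigma_0>0$ with the following property. If $\sigma\ge\sigma_0$, if $F$ is the steady state (\ref{ss}) with $b=0$, and if $K$ is any control law with margin $\beta_0$ at $F$, then (\ref{lin}) has at least $N$ distinct eigenvalues with $\re s>\gamma/\sigma$.
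\end{theorem}

For Theorem \ref{T1}, we correct the natural energy by a solution of a Riccati equation, in the spirit of \cite{BC11}.

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Put $\omega=\pi\beta/(\beta+2)$ and $m(\tau)=-\omega\tan(\omega(\tau-\frac12))$. Then $m'=-\omega^2-m^2$ on $[0,1]$, and
\[
m(0)=-m(1)=\omega\cot\frac{\pi}{\beta+2}\le\beta .
\]
Set $\delta=(\omega^2-\cS(F))/2>0$, $\theta_1=\theta_2=(\kappa_{\rm n}+\delta)/\omega^2$ and $\theta_3=\theta_4=(\kappa_{\rm p}+\delta)/\omega^2$. Thus $0<\theta_i<1$, $\sum_i\theta_i=2$ and $\theta_i\omega^2+e_i\kappa\ge\delta$. Define
\[
L(t)=\sum_i\int_\Omega w_ih_i^2,\qquad w_i=\sigma F_{i'}+\theta_im_i,\qquad m_i=m(\tau_i).
\]
By (\ref{grad}), $u_i\cdot\nabla w_i\le-\delta-\theta_im_i^2$. Since $h^+$ is arbitrary in (\ref{margin}), we have $\sigma F_{i'}\ge\beta$ on $\Gamma_i^+$. Therefore $w_i\ge(1-\theta_i)\beta$ on $\Gamma_i^+$, and by monotonicity on all of $\bar\Omega$. So $L$ is equivalent to $\|h\|^2$.

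The boundary term of $L$ is
\[
\mathcal{BC}=\mathcal B(h)-m(0)\sum_i\theta_i\big(\|h_i^+\|^2+\|h_i^-\|^2\big)\ge0 .
\]
Moreover, $\sum_i2w_ih_iq=-\sum_i\theta_iq^2+2\sum_i\theta_im_ih_iq$ by the definition of $q$. Consequently
\[
\frac{dL}{dt}+\mathcal{BC}=\sum_i\int_\Omega\big(2w_ih_iq+(u_i\cdot\nabla w_i)h_i^2\big)\le-\sum_i\theta_i\|q-m_ih_i\|^2-\delta\|h\|^2 ,
\]
and $L$ decays exponentially.
\end{proof}

Theorem \ref{T2} requires three lemmas about the limit $\sigma\to\infty$ with $s=\eps\lambda$. Let $P$ be the mean on $(0,1)$ and let $L_0^2=\ker P\subset L^2(0,1;\mathbb C)$. Define
\[
(G_{\lambda,U}w)(x)=\int_0^1\big[\lambda|x-x'|+U(x)\sgn(x-x')\big]w(x')\,dx',\qquad A_{\lambda,U}=(I-P)G_{\lambda,U}\big|_{L_0^2},
\]
and similarly with $V$ in place of $U$. These operators are compact. For $w\in L_0^2$, the primitive $X(x)=\int_0^xw$ belongs to $H_0^1(0,1)$, and $(A_{\lambda,U}w)'=2\lambda X+2(UX)'$. Hence
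\begin{equation}\label{num}
\re\langle A_{\lambda,U}w,w\rangle=-(2\re\lambda+U')\|X\|^2 .
\end{equation}
Also, $\mu\ne0$ is an eigenvalue of $A_{\lambda,U}$ if and only if there is a non-zero solution of
\begin{equation}\label{ode}
\mu X''=2\lambda X+2(UX)',\qquad X(0)=X(1)=0 .
\end{equation}

On $L^2(\Omega)$, let $P_x$ and $P_y$ be the means in $x$ and in $y$. Put $\Pi=(I-P_x)(I-P_y)$ and $\Pi^\perp=I-\Pi$. The range of $\Pi$ is $\cH=L_0^2\otimes L_0^2$. With $G=G_{\lambda,U}\otimes I+I\otimes G_{\lambda,V}$, the limit operator is
\[
M_0(\lambda)=\Pi(I-G)\big|_{\cH}=I-A_1-A_2,\qquad A_1=A_{\lambda,U}\otimes I,\quad A_2=I\otimes A_{\lambda,V}.
\]

\begin{lemma}\label{Lfred}
For $\re\lambda\ge0$, the operators $I-A_{\lambda,U}$ and $I-A_{\lambda,V}$ are invertible, and $M_0(\lambda)$ is Fredholm of index zero. In $\{\re\lambda>0\}$, it is invertible outside a discrete set.
\end{lemma}
\begin{proof}
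Let $\Phi'=U$. For $\mu=1$, the substitution $X=e^{2\Phi}Z$ turns (\ref{ode}) into $(e^{2\Phi}Z')'=2\lambda e^{2\Phi}Z$. Multiplying by $\bar Z$ and integrating gives $Z=0$. The same argument applies to $V$. Now
\begin{equation}\label{fact}
M_0(\lambda)=(I-A_1)(I-A_2)-A_1A_2 ,
\end{equation}
where $A_1A_2=A_{\lambda,U}\otimes A_{\lambda,V}$ is compact. This proves the Fredholm property.

For real $\lambda\ge k/2$, (\ref{num}) gives $\re\langle M_0p,p\rangle\ge\|p\|^2$, so $M_0(\lambda)$ is invertible. A holomorphic Fredholm family on a connected open set that is invertible at one point is invertible outside a discrete set \cite[Section XI.8]{GGK}.
\end{proof}

\begin{lemma}\label{Leig}
Fix $k>0$, $b=0$ and an integer $n\ge1$. As $a\to\infty$, the operator $M_0(\lambda)$ has a non-trivial kernel at a point
\[
\lambda_n=\frac{\ii\pi a}{2\sqrt{n^2+1}}+\frac{2n^2(k-\pi^2)-\pi^2}{4(n^2+1)}+O(1/a).
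\]
\end{lemma}
\begin{proof}
It suffices to find $\lambda$ for which $A_{\lambda,U}$ and $A_{\lambda,V}$ have eigenvalues $\mu$ and $\nu$ with $\mu+\nu=1$. The product of the two eigenfunctions then lies in the kernel.

Write $\xi=x-\frac12$. For small complex $p_1,p_2$, let $E_n(p_1,p_2)$ be the Dirichlet eigenvalue of $-d^2/dx^2+p_1\xi+p_2\xi^2$ near the simple eigenvalue $\pi^2n^2$. It is holomorphic \cite[Chapter VII]{Kato}, and it is even in $p_1$ by the reflection $\xi\mapsto-\xi$. Thus
\[
E_n(p_1,p_2)=\pi^2n^2+O(|p_1|^2+|p_2|).
\]
The substitution $X=e^{\Phi/\mu}Z$, with $\Phi'=U$, turns (\ref{ode}) into
\[
-Z''+\mu^{-2}U^2Z=-\mu^{-1}(2\lambda+U')Z .
\]
Hence $\mu$ and $\nu$ are eigenvalues of $A_{\lambda,U}$ and $A_{\lambda,V}$, respectively, provided that
\begin{equation}\label{disp}
2\lambda=-k-\frac{a^2}{\mu}-\mu E_n\Big(\frac{2ak}{\mu^2},\frac{k^2}{\mu^2}\Big)\qquad\text{and}\qquad 2\lambda=k-\nu E_1\Big(0,\frac{k^2}{\nu^2}\Big).
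\end{equation}

Take $\rho=1/(\pi\sqrt{n^2+1})$, $\nu=-\ii\rho a+z$ and $\mu=\ii\rho a+1-z$, with $z$ in a fixed disc. Then
\[
\frac{a^2}{\mu}=-\frac{\ii a}{\rho}+\frac{1-z}{\rho^2}+O(1/a),\qquad \frac1\rho=\pi^2(n^2+1)\rho .
\]
The two right-hand sides in (\ref{disp}) are holomorphic in $z$. Up to uniform errors $O(1/a)$, they equal
\[
\ii\pi^2\rho a-k-\pi^2(2n^2+1)(1-z)\qquad\text{and}\qquad \ii\pi^2\rho a+k-\pi^2z .
\]
Their difference is $2\pi^2(n^2+1)(z-z_n)+O(1/a)$, where
\[
z_n=\frac{2k+\pi^2(2n^2+1)}{2\pi^2(n^2+1)} .
\]
By Rouch\'e's theorem, it vanishes at some $z=z_n+O(1/a)$. The second equation in (\ref{disp}) then gives the stated value of $\lambda_n$.
\end{proof}

The next lemma shows that the limit does not depend on the control law.

\begin{lemma}\label{Lred}
Fix $k,a,b$ and a closed disc $D\subset\{\re\lambda>0\}$. There are $C,\beta_0,\sigma_0$ such that the following holds for $\sigma\ge\sigma_0$ and every $K$ with margin $\beta\ge\beta_0$ at the steady state (\ref{ss}). There is a family $\widehat M(\lambda)$ of bounded operators on $\cH$, holomorphic near $D$, with
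\[
\|\widehat M(\lambda)-M_0(\lambda)\|\le C\beta^{-1/2}\qquad(\lambda\in D),
\]
such that $\eps\lambda$ is an eigenvalue of (\ref{lin}) whenever $\widehat M(\lambda)$ has a non-trivial kernel.
\end{lemma}
\begin{proof}
All constants depend only on $k,a,b,D$, and we enlarge $\beta_0$ as needed. Since $\sigma F_i=\sigma+O(1)$, (\ref{margin}) implies $\sigma(\|h^+\|^2-\|h^-\|^2)\ge\frac\beta2|h|_\partial^2$. Hence $\|K\|\le1$ and $\eps\le2/\beta$. Let $s=\eps\lambda$, $M=M(s)$ and $q\in L^2(\Omega)$, and let $h$ be as in the definition of $M$. By (\ref{rep}), $\|h\|\le C(|h|_\partial+\|q\|)$. We need three estimates.

First, integration along characteristics gives $h_i^+-h_i^-=\int_0^1(q-sh_i)\,d\tau_i$. Therefore
\begin{equation}\label{e1}
\|\Pi^\perp q\|\le\|P_xq\|+\|P_yq\|\le C\big(|h|_\partial+\eps\|q\|\big).
\end{equation}

Second, $\sigma(F_2T_1(s)+F_1T_2(s))$ is an integral operator in $x$ with kernel
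\[
\big[\sigma\sqrt{1-\eps^2V^2}-U(x)\sgn(x-x')\big]e^{-\eps\lambda|x-x'|}=\sigma-\lambda|x-x'|-U(x)\sgn(x-x')+O(\eps).
\]
The vertical pair is treated in the same way. In operator norm, we obtain
\begin{equation}\label{exp}
\sigma\sum_iF_{i'}T_i(s)=\sigma(P_x+P_y)-G+O(\eps).
\end{equation}
Also $\sigma F_{i'}e^{-s\tau_i}=\sigma+O(1)$. The projection $\Pi$ annihilates functions of one variable, in particular $P_xq$, $P_yq$ and $h_i^-$. Thus
\begin{equation}\label{e2}
\|\Pi Mq-\Pi(I-G)q\|\le C\big(|h|_\partial+\eps\|q\|\big).
\end{equation}

Third, we insert $q=sh_i+u_i\cdot\nabla h_i$ and use (\ref{grad}) to get
\begin{equation}\label{e3}
\re\langle Mq,q\rangle=\|q\|^2+\re\lambda\sum_i\int_\Omega F_{i'}|h_i|^2+\frac12\mathcal B(h)+\frac k2\sum_ie_i\|h_i\|^2\ge\frac\beta4|h|_\partial^2-C\|q\|^2 .
\end{equation}

If $\Pi q=0$, then (\ref{e1}) gives $\|q\|\le C|h|_\partial$, and (\ref{e3}) gives $\re\langle Mq,q\rangle\ge\|q\|^2$. So $\Pi^\perp M$ is invertible on the range of $\Pi^\perp$. For each $p\in\cH$, there is therefore a unique $q$ with $\Pi q=p$ and $\Pi^\perp Mq=0$, and it depends holomorphically on $\lambda$. Define $\widehat M(\lambda)p=Mq\in\cH$. A non-zero $p$ in the kernel of $\widehat M$ gives a non-zero $q$ in the kernel of $M$.

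For the $q$ associated with $p$, (\ref{e2}) yields $\|Mq\|\le C(\|q\|+|h|_\partial)$. Then (\ref{e3}) implies $|h|_\partial\le C\beta^{-1/2}\|q\|$, and (\ref{e1}) implies $\|q-p\|\le C\beta^{-1/2}\|q\|$. In particular, $\|q\|\le2\|p\|$. A second use of (\ref{e2}) gives $\|\widehat Mp-M_0p\|\le C\beta^{-1/2}\|p\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
The real term in Lemma \ref{Leig} tends to $(k-\pi^2)/2$ as $n\to\infty$. Choose $N$ values of $n$ for which it exceeds $\gamma$. Then fix $a$ so large that the corresponding $\lambda_n$ are distinct and satisfy $\re\lambda_n>\gamma$. By Lemma \ref{Lfred}, they are the centres of disjoint closed discs $D_n\subset\{\re\lambda>\gamma\}$ on whose boundaries $M_0$ is invertible.

Apply Lemma \ref{Lred} to each disc. Fredholm operators of index zero form an open set. Hence, for large $\beta_0$, the operator $\widehat M$ has index zero on $D_n$, and $\|\widehat M^{-1}\|\le C_1$ on $\partial D_n$ with $C_1$ independent of $\beta_0$, $\sigma$ and $K$.

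Suppose that $\widehat M$ is injective throughout $D_n$. Then it is invertible there, and the maximum principle gives $\|\widehat M(\lambda_n)^{-1}\|\le C_1$. A unit vector $p\in\ker M_0(\lambda_n)$ would satisfy
\[
1\le C_1\|\widehat M(\lambda_n)p\|\le C_1C\beta_0^{-1/2},
\]
which is false for large $\beta_0$. So each disc $\eps D_n$ contains an eigenvalue of (\ref{lin}).
\end{proof}

Together with (\ref{gain}), the two theorems give the threshold for a fixed law.

\begin{corollary}\label{C1}
Fix a control law with $\|K\|<1$ and a number $k>0$. For all sufficiently large $\sigma$:
\begin{itemize}
\item[(i)] If $k<\pi^2$, then (\ref{lin}) is exponentially stable at every steady state with $\cS(F)\le k$ and $|F_i-1|\le(1-\|K\|)/2$ for all $i$.
\item[(ii)] If $k>\pi^2$, then (\ref{lin}) has an exponentially growing solution at a steady state with $\cS(F)=k$ and $\|F-\mathbf 1\|_{C^1}=O(1/\sigma)$.
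\end{itemize}
\end{corollary}

\begin{remark}
By (\ref{gain}), one steady state in Theorem \ref{T2} defeats all laws with $\|K\|\le1-C/\sigma$ at once, for a constant $C=C(k,\gamma,N)$. The three laws in \cite[Section IV]{YY} have gains $0$, $|k_1|/\sqrt3$ and at most $(k_2^2/3+k_3^2)^{1/2}$. At the state $\mathbf 1$, the ranges allowed there are $k_1^2\le3$, $k_2^2\le3/2$ and $k_3^2\le1/2$. Corollary \ref{C1} thus applies to every choice in the interior of these ranges.
\end{remark}

\begin{remark}
The constant $\pi^2$ has a simple origin. Write $p=\varphi_{xy}$ with $\varphi=0$ on $\partial\Omega$. If $M_0(\lambda)p=0$, then (\ref{num}) gives
\[
2\re\lambda\,\|\nabla\varphi\|^2=k\big(\|\varphi_x\|^2-\|\varphi_y\|^2\big)-\|\varphi_{xy}\|^2\le(k-\pi^2)\|\varphi_x\|^2 .
\]
The drift $a$ does not appear in this balance. Its role in Lemma \ref{Leig} is to produce eigenfunctions for which the bound is almost attained.
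\end{remark}

\section{Applications to the nonlinear model with fixed inflow}
We now take $K=0$ and return to (\ref{model}). With $\tilde f_i=F_i+e_ih_i$, the problem reads
\begin{equation}\label{nl}
\partial_th_i+u_i\cdot\nabla h_i=q,\qquad q+\sigma\sum_iF_{i'}h_i=\sigma(h_3h_4-h_1h_2),\qquad h^-=0 .
\end{equation}
We first show that the instability survives the nonlinearity. The construction is Lyapunov's expansion in exponentials.

\begin{theorem}\label{T3}
Let $F$ be a steady state at which (\ref{lin}) with $K=0$ has an eigenvalue of positive real part, for instance a state from Theorem \ref{T2} with $\sigma$ large. Then (\ref{model}) has a positive continuous solution $\tilde f$ on $(-\infty,0]\times\bar\Omega$, with the same inflow as $F$, such that $\tilde f(0)\ne F$ and $\tilde f(t)\to F$ uniformly as $t\to-\infty$. In particular, $F$ is unstable in the sense of Lyapunov.
\end{theorem}
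\begin{proof}
Let $\re s>0$ and write $M(s)=I+M_x+M_y$, where $M_x=\sigma(F_2T_1(s)+F_1T_2(s))$. For fixed $y$, the operator $M_x$ is compact on $C[0,1]$ and on $L^2(0,1)$, and it is norm-continuous in $y$. If $(I+M_x)q=0$, then $h_i=T_i(s)q$ satisfy
\[
\re s\,(|h_1|+|h_2|)+\partial_x(|h_1|-|h_2|)\le0 .
\]
Integrating and using $h_1(0)=h_2(1)=0$, we find $h_1=h_2=q=0$. Hence $I+M_x$ is invertible on $C(\bar\Omega)$ and on $L^2(\Omega)$, and so is $I+M_y$. The product $M_xM_y$ is compact on both spaces, because its kernel is bounded and continuous off $\{x=x'\}\cup\{y=y'\}$. As in (\ref{fact}), $M(s)$ is Fredholm of index zero on both.

Let $\Sigma$ be the set of $s$ with $\re s>0$ for which $M(s)$ is not injective on $C(\bar\Omega)$. If $s\notin\Sigma$, then the range of $M(s)$ contains $C(\bar\Omega)$, so $M(s)$ is onto $L^2(\Omega)$ and injective there. Thus $\Sigma$ is non-empty by hypothesis. In the uniform norm, $\|T_i(s)\|\le\min\{1,1/\re s\}$. So $\|M(s)^{-1}\|\le2$ for large $\re s$, and we can choose $s_0\in\Sigma$ with $2\re s_0>\sup\re\Sigma$. For integers $j,l\ge0$, put $s_{jl}=js_0+l\bar s_0$. The inverses $M(s_{jl})^{-1}$ with $j+l\ge2$ exist and are uniformly bounded.

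We seek a solution of (\ref{nl}) in the form
\[
q=\sum_{j+l\ge1}e^{s_{jl}t}q_{jl},\qquad h_i=\sum_{j+l\ge1}e^{s_{jl}t}T_i(s_{jl})q_{jl}.
\]
Take $0\ne q_{10}\in\ker M(s_0)$, real if $s_0$ is real, and $q_{01}=\bar q_{10}$. For $j+l\ge2$, define $q_{jl}$ recursively by equating $M(s_{jl})q_{jl}$ to the coefficient of index $(j,l)$ in $\sigma(h_3h_4-h_1h_2)$. Then $q_{lj}=\bar q_{jl}$.

The numbers $c_n=\sum_{j+l=n}\|q_{jl}\|_\infty$ satisfy $c_n\le C\sum_{0<m<n}c_mc_{n-m}$. They grow at most geometrically, by comparison with the Catalan numbers. For $t$ sufficiently negative, the series therefore converge uniformly and solve (\ref{nl}) along characteristics. They are real, they tend to zero as $t\to-\infty$, and $q=2\re(e^{s_0t}q_{10})+O(e^{2t\re s_0})$ is not identically zero. A translation in time completes the proof.
\end{proof}

Our last result shows that the inflow does not even determine the steady state. For such data, holding the inflow fixed cannot stabilize any steady state globally.

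\begin{theorem}\label{T4}
Let $k_*>2\pi^2$. For every sufficiently large $\sigma$, the model (\ref{model}) has two distinct steady states with the same inflow data. One of them has the form (\ref{ss}). Both have strain number less than $k_*$, and both lie at $C^1$-distance $O(1/\sigma)$ from $\mathbf 1$.
\end{theorem}
\begin{proof}
We use a two-parameter version of the bifurcation argument of Crandall and Rabinowitz \cite{CR}. Throughout, $\lambda=0$, and we write $A_U$, $A_V$, $M_0$, $T_i$ for the operators at this value. Fix $n\ge2$ with
\[
k_n:=\frac{2\pi^2n^2}{n^2-1}<k_* .
\]
Note that $k_n<8\pi^2$.

\textbf{Step 1: A zero eigenvalue.} Let $J_\delta w=2(I-P)\big((1+\delta\xi)X\big)$, where $\xi=x-\frac12$ and $X=\int_0^xw$. Then $A_U=aJ_{k/a}$ and $A_V=bJ_{-k/b}$. The functions $w_j=e^{-2\pi\ii jx}$, $j\ne0$, form an orthonormal basis of $L_0^2$. They are eigenfunctions of $J_0$ with simple eigenvalues $\ii/(\pi j)$. Their primitives $X_j=(1-w_j)/(2\pi\ii j)$ satisfy
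\[
\|X_j\|^2=\frac1{2\pi^2j^2},\qquad \langle2\xi X_j,w_j\rangle=-\frac1{2\pi^2j^2}.
\]
For each fixed $j$ and small $\delta$, the operator $J_\delta$ thus has exactly one eigenvalue near $\ii/(\pi j)$. It is algebraically simple and holomorphic in $\delta$ \cite[Chapter VII]{Kato}, and equals
\[
\chi_j(\delta)=\frac{\ii}{\pi j}-\frac{\delta}{2\pi^2j^2}+O(\delta^2).
\]

Take $b$ large and $a=n(b+r)$, and regard $(k,r)$ as parameters near $(k_n,0)$. The non-real eigenvalues $\mu=a\chi_n(k/a)$ of $A_U$ and $\nu=b\chi_{-1}(-k/b)$ of $A_V$ satisfy
\[
\mu+\nu=\frac{k}{k_n}+\frac{\ii r}{\pi}+O(1/b)
\]
in the $C^1$-norm with respect to $(k,r)$. Hence there is a point $(k_0,r_0)=(k_n,0)+O(1/b)$ at which $\mu+\nu=1$ and $d(\mu+\nu):\mathbb R^2\to\mathbb C$ is invertible.

\textbf{Step 2: The kernel at $(k_0,r_0)$.} We claim that, for large $b$, every eigenvalue $\nu'$ of $A_V$ with $\re\nu'\ge1$ equals $\nu$ or $\bar\nu$. Suppose that this fails along a sequence $b\to\infty$, with unit eigenfunctions $v_b$. By (\ref{num}), their primitives satisfy $k_0\|Y_b\|^2=\re\nu'\ge1$. Along a subsequence, $v_b\rightharpoonup v$, the primitives converge uniformly to the primitive $Y$ of $v$, and $\nu'/b\to\zeta$. Then
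\[
J_0v=\zeta v,\qquad \|v\|\le1,\qquad k_n\|Y\|^2\ge1 .
\]
So $v$ is a non-zero multiple of some $w_j$ with $2\pi^2j^2\le k_n$, which forces $j=\pm1$. Therefore $\nu'/b=\chi_{\pm1}(-k_0/b)$ for large $b$, a contradiction. Now fix $b$ so large that the claim holds and $0<k_0<k_*$.

The kernel of $M_0$ is finite-dimensional and invariant under the commuting operators $A_1$ and $A_2$, and $A_1+A_2=I$ on it. If $\nu'$ is an eigenvalue of $A_2$ on this kernel, then $\nu'$ is an eigenvalue of $A_V$ and $1-\nu'$ is an eigenvalue of $A_U$. By (\ref{num}), $\re(1-\nu')\le0$, so $\nu'\in\{\nu,\bar\nu\}$. Since $\mu$ and $\nu$ are algebraically simple, it follows that
\[
\ker M_0=\operatorname{span}\{\phi,\bar\phi\},\qquad \phi=w\otimes z,\quad A_Uw=\mu w,\quad A_Vz=\nu z .
\]

Let $w^*$ and $z^*$ be the corresponding left eigenfunctionals, with $w^*(w)=z^*(z)=1$. Then $w^*(\bar w)=z^*(\bar z)=0$. Put $\psi=w^*\otimes z^*$, so that $\psi(\phi)=1$, $\psi(\bar\phi)=0$ and $\psi M_0=0$. As $M_0$ is real and has index zero, a real $g\in\cH$ belongs to its range if and only if $\psi(g)=0$.

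Set $q_0=\phi+\bar\phi$, and let a dot denote a derivative in $(k,r)$. We have $w^*(\dot A_Uw)=\dot\mu$ and $z^*(\dot A_Vz)=\dot\nu$. Each term of $\psi(\dot M_0\bar\phi)$ contains a factor $w^*(\bar w)$ or $z^*(\bar z)$. Hence
\begin{equation}\label{trans}
\psi(\dot M_0q_0)=-(\dot\mu+\dot\nu).
\end{equation}

We also need that $p\in C^1(\bar\Omega)$ whenever $M_0p=g\in C^1(\bar\Omega)$. By (\ref{fact}),
\[
p=(I-A_1)^{-1}(I-A_2)^{-1}(g+A_1A_2p),\qquad A_1A_2p=4\Pi\Big(UV\int_0^x\!\!\int_0^yp\Big).
\]
The operator $A_1A_2$ maps $\cH$ into $C(\bar\Omega)$, and it maps continuous functions into $C^1(\bar\Omega)$. The identity $(I-A_U)^{-1}=I+A_U(I-A_U)^{-1}$ shows that $(I-A_U)^{-1}$ is bounded on the mean-zero subspaces of $C[0,1]$ and $C^1[0,1]$, and likewise for $A_V$. So both inverses above preserve $C(\bar\Omega)$ and $C^1(\bar\Omega)$. Using the formula twice gives $p\in C^1(\bar\Omega)$. In particular, $q_0\in C^1(\bar\Omega)$.

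\textbf{Step 3: The second steady state.} Let $F$ be given by (\ref{ss}) and let $q\in C^1(\bar\Omega;\mathbb R)$. The function $\tilde f_i=F_i+\eps e_iT_iq$ has the same inflow as $F$. By (\ref{nl}), it is a stationary solution if and only if
\begin{equation}\label{stat}
M(0)q=\mathcal N(q):=(T_3q)(T_4q)-(T_1q)(T_2q).
\end{equation}
At $s=0$, the expansion (\ref{exp}) takes the exact form $M(0)=\sigma(P_x+P_y)+I-G+\eps\mathcal E$, where
\[
\mathcal E=\frac{\sqrt{1-\eps^2V^2}-1}{\eps^2}\,P_x+\frac{\sqrt{1+\eps^2(k-U^2)}-1}{\eps^2}\,P_y .
\]
The operator $R_\eps=\Pi+\eps\Pi^\perp$ is invertible for $\eps\neq0$, and
\[
\mathcal M:=R_\eps M(0)=P_x+P_y+R_\eps(I-G+\eps\mathcal E).
\]
As a bounded operator on $C^1(\bar\Omega)$, this depends smoothly on $(k,r,\eps)$, including at $\eps=0$.

For $v$ in $\mathcal V=\{v\in C^1(\bar\Omega;\mathbb R):\psi(\Pi v)=0\}$, define the smooth map
\[
\Psi(v,k,r;\alpha,\eps)=\mathcal M(q_0+v)-\alpha R_\eps\mathcal N(q_0+v)\in C^1(\bar\Omega;\mathbb R).
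\]
It vanishes at $(0,k_0,r_0;0,0)$. Its derivative there with respect to $(v,k,r)$ is
\[
(v,\dot k,\dot r)\longmapsto(P_x+P_y)\Pi^\perp v+M_0\Pi v-\Pi G\Pi^\perp v+\dot M_0q_0 .
\]
This is a bijection from $\mathcal V\times\mathbb R^2$ onto $C^1(\bar\Omega;\mathbb R)$. Indeed, the $\Pi^\perp$-component of the image determines $\Pi^\perp v$, because $P_x+P_y$ has the inverse $I-\frac12P_xP_y$ on the range of $\Pi^\perp$. Applying $\psi$ to the $\Pi$-component then determines $(\dot k,\dot r)$, by (\ref{trans}) and Step 1. By Step 2, the remaining equation has exactly one real solution $\Pi v$ with $\psi(\Pi v)=0$, and this solution is $C^1$.

The implicit function theorem gives a zero $(v,k,r)$ of $\Psi$ for all small $(\alpha,\eps)$, which tends to $(0,k_0,r_0)$ as $(\alpha,\eps)\to0$. Fix a small $\alpha\ne0$ and put $q=\alpha(q_0+v)$. For every small $\eps>0$, this $q$ solves (\ref{stat}), and $q\ne0$ because $\psi(\Pi q)=\alpha$. So $\tilde f\ne F$. Both states are $\mathbf 1+O(\eps)$ in $C^1$ and hence positive. Finally, $\sigma^2Q(F)=k$ and $\sigma^2Q(\tilde f)=k+q$, and both take values in $(0,k_*)$ when $\alpha$ and $\eps$ are small.
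\end{proof}

\section{Concluding remarks}
For the coplanar model in a square, the stabilization theorem of \cite{YY} extends to non-uniform steady states only up to a finite strain number. Near the state at rest, and for any fixed law of gain less than one, this number tends to $\pi^2$ as $\sigma\to\infty$. Instability can therefore occur at a $C^1$-distance of order $1/\sigma$ from a uniform state that is stable for every $\sigma$.

Some questions remain. Theorem \ref{T2} does not cover laws of gain larger than $1-C/\sigma$, or controllers that measure the interior state. For a finite margin $\beta$, our results place the infimum of the strain numbers of unstable closed loops between $(\pi\beta/(\beta+2))^2$ and $\pi^2$, but do not determine it. We also do not know whether $2\pi^2$ is optimal in Theorem \ref{T4}.

\appendix
We recall why (\ref{lin}) is well posed for every bounded $K$. Using $\tau=\tau_i$ and the transversal coordinate for the $i$-th component, we identify $L^2(\Omega)^4$ with $L^2(0,1;H)$. Without collisions, the system is $\partial_th+\partial_\tau h=0$ with $h(t,0)=Kh(t,1)$. Its solution is
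\[
h(t,\tau)=K^jh_0(\tau-t+j),
\]
where $j\ge0$ is the integer with $0\le\tau-t+j<1$. This is a $C_0$-semigroup with generator $-\partial_\tau$ and domain
\[
\{h\in H^1(0,1;H):h(0)=Kh(1)\}.
\]
The collision term is a bounded perturbation, so (\ref{lin}) generates a $C_0$-semigroup whose generator has the same domain. On this domain, the traces $h^\pm$ and all integrations by parts along the $u_i$ are justified. The estimate of Theorem \ref{T1} extends to $L^2$ initial data by density.

\end{document}
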